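# The Maldonado–Moreira Method without Diagonal Dominance: Global Convergence for Strongly Concave Programs on an Interval

Claude

*Autonomous unpublished manuscript*

Contents: 1. Introduction; 2. Euler equations and earlier methods; 3. Convergence of the method for the stochastic Euler equations; 4. Some examples; 5. Conclusions.

Maldonado and Moreira (2006) showed that their iteration for stochastic Euler equations is a contraction near the optimal policy, under two dominance conditions on that unknown policy. We show that neither condition, nor a good initial guess, is needed when the state is chosen freely in a compact interval and the return is smooth and strongly concave, uniformly in the shock. The iterates then converge uniformly, at an explicit geometric rate, from every measurable guess. The result extends to boxes in higher dimensions for returns built from two-variable and supermodular concave terms. With two state variables, strong concavity alone is not enough.

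Keywords: Euler equation; global convergence; stochastic dynamic programming.
JEL Code: C61; C63.

## 1. INTRODUCTION

A convergence theorem for an algorithm is most useful when its hypotheses can be read off the primitives of the model. Value function iteration has such a theorem, and so does time iteration on the Euler equation (Coleman (1991), Rendahl (2015)).

Maldonado and Moreira (2003) proposed a different iteration. Given a policy, it freezes the state reached two periods ahead and solves the Euler equation for the state in between. The unknown therefore never appears inside the current approximation. Their 2006 paper extends the method to stochastic dynamic programming, and its Theorem 3.2 is, to our knowledge, the best convergence result for that case. The theorem is local and requires two dominance inequalities along the unknown optimal policy. It also works with policies of slope at most one. The authors observed convergence in a chaotic example that violates their hypotheses, and left open whether those hypotheses are needed.

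Our main result, Theorem 3.3, shows that they are not needed for smooth, strongly concave problems in which the state is chosen freely in a compact interval. Convergence is then global and geometric, and it is stable under numerical errors. The shock may be any Markov process. The optimal policy may be non-monotone or chaotic, and it may touch the boundary. With several state variables, the theorem covers returns built from two-variable and supermodular concave terms.

We complement this result in three ways.

- Near a smooth interior policy we prove contraction in a weighted norm, and also convergence of the derivatives (Theorem 3.5). With one state variable, strong concavity suffices. In any dimension, diagonal dominance and the slope bound suffice, so the second inequality of Maldonado and Moreira can be dropped.
- We show that the global rate has the right order in the condition number. We also give a strongly concave problem with two state variables in which the method is unstable.
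- We prove that in the chaotic example the method converges uniformly from every guess, although the derivatives need not converge to those of the solution.

Section 2 sets out the model and reviews earlier work. Section 3 states the results, section 4 gives the examples and section 5 concludes. The proofs are in the Appendix.

## 2. EULER EQUATIONS AND EARLIER METHODS

### 2.1. The stochastic Euler equation

Let $X\subset\mathbb R^n$ be compact and convex, with nonempty interior. The shock takes values in a measurable space $Z$ and has transition function $Q$. We write $E_z$ for integration in $z'$ against $Q(z,\cdot)$. The feasible set is $\Omega\subset X\times X\times Z$, with sections $\Omega_z$. The return $F:\Omega\to\mathbb R$ is measurable, and $\beta\in(0,1)$. Given $(x_0,z_0)$, the problem is to maximize

$$E\sum_{t\ge0}\beta^tF(x_t,x_{t+1},z_t)$$

over feasible plans, where $x_{t+1}$ is a measurable function of $z^t=(z_0,\dots,z_t)$.

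A *policy* is a measurable map $h:X\times Z\to X$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm of a matrix or the supremum norm of a function. Subscripts on $F$ denote derivatives in its first two arguments, and $Dh$ is the derivative of $h(k,z)$ in $k$.

The method replaces $h$ by the policy $\varphi_h$ whose value $y=\varphi_h(k,z)$ solves

$$F_2(k,y,z)+\beta E_zF_1\big(y,h(h(k,z),z'),z'\big)=0. \tag{1}$$

A policy $g$ satisfies the *Euler equation* if (1) holds with $h=g$ and $y=g(k,z)$.

### 2.2. Some earlier results

#### 2.2.1. Time iteration

Time iteration uses $h(y,z')$ in place of $h(h(k,z),z')$ in (1). Its convergence follows from monotonicity or from its equivalence with Bellman's iteration (Coleman (1991), Rendahl (2015)). The map $\varphi$ has neither property in general.

#### 2.2.2. Maldonado and Moreira's theorem

Let $g$ be the optimal policy, and write $s=(k,z)$ and $s'=(g(s),z')$. Second derivatives of $F$ are evaluated at $(k,g(s),z)$, and a prime on a function of $s$ means evaluation at $s'$. Put

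$$A=-\big(F_{22}+\beta E_zF_{11}'\big).$$

Maldonado and Moreira (2006, Theorem 3.2) assume that $g$ is strongly interior and that

$$\sup_s\|A^{-1}\|\big(\|F_{21}\|+\beta E_z\|F'_{12}\|\big)<1,\qquad \sup_s\,2\beta E_z\|A^{-1}F_{12}'\|<1. \tag{2}$$

They conclude that $\varphi$ is a contraction near $g$, among $C^1$ policies with $\|Dh\|\le1$. The estimate they prove is in the supremum norm.

Their paper prints the norms in (2) outside the expectations. Its proof integrates $F'_{12}$ against functions of $z'$, which calls for the form above. The two forms agree when $F_{12}'$ does not depend on $z'$, and when $n=1$ and $F_{12}$ has constant sign.

#### 2.2.3. Nested boxes

Trapping iterates in a decreasing sequence of boxes is a standard device for asynchronous algorithms (Bertsekas and Tsitsiklis (1989)). The boxes are usually shown to shrink by diagonal dominance, or by monotonicity as in Bertsekas and El Baz (1987). Moallemi and Van Roy (2007) study sums of two-variable convex functions, for a different algorithm and under scaled diagonal dominance. They note that this dominance is automatic for quadratic functions in their class. We borrow the box device and apply it on the tree of shock histories. Our boxes shrink because of Lemma 3.2 below.

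## 3. CONVERGENCE OF THE METHOD FOR THE STOCHASTIC EULER EQUATIONS

### 3.1. Global convergence

A *box* is a product $[l,u]=\prod_i[l_i,u_i]$ of compact intervals. We say that a function on a box belongs to $\mathcal K$ if it is a finite sum of $C^1$ concave functions, each of which

- depends on at most two scalar coordinates, or
- is supermodular, possibly after the signs of some coordinates are reversed.

On a rectangle, **every** $C^1$ concave function belongs to $\mathcal K$.

**Assumption C.** *$X$ is a box and $\Omega=X\times X\times Z$. Each $F(\cdot,\cdot,z)$ is $C^1$, and $F$, $F_1$, $F_2$ are bounded. There are constants $0<\alpha\le M$ such that:*

*(i) for each $z$, the function $(k,y)\mapsto F(k,y,z)+\frac\alpha2|y|^2$ belongs to $\mathcal K$;*

*(ii) for each $(k,z)$ and each measurable $w:Z\to X$, the function*

$$y\mapsto F(k,y,z)+\beta E_zF(y,w(z'),z') \tag{3}$$

*has an $M$-Lipschitz gradient.*

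If $F$ has bounded continuous second derivatives, (ii) holds with $M=\sup\|F_{22}\|+\beta\sup\|F_{11}\|$, the suprema being taken over $\Omega$.

***Lemma* 3.1.** *Assume **C**. For any policy $h$, the function (3) with $w=h(h(k,z),\cdot)$ has a unique maximizer $\varphi_h(k,z)$ on $X$, and $\varphi_h$ is a policy. The maximizer solves (1) if it is interior, and any solution of (1) in $X$ equals it. A fixed point of $\varphi$ is the unique optimal policy.*

The next lemma is the only place where the definition of $\mathcal K$ is used beyond concavity. Monotonicity of the gradient is the case in which all the $P_i^+$ coincide and all the $P_i^-$ coincide. We need the points to be arbitrary.

***Lemma* 3.2.** *Let $-H\in\mathcal K$, and let $[l,u]$ be a box in its domain. For each coordinate $i$, let $P_i^+$ and $P_i^-$ be any points of $[l,u]$ whose $i$-th coordinates are $u_i$ and $l_i$ respectively. Then*

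$$\sum_i(u_i-l_i)\big(\partial_iH(P_i^+)-\partial_iH(P_i^-)\big)\ge0. \tag{4}$$

***Theorem* 3.3.** *Assume **C**. Then $\varphi$ has a unique fixed point $g$, which is the optimal policy. Let $\varepsilon\ge0$, and let $h_0,h_1,\dots$ be any policies with $\|h_{j+1}-\varphi_{h_j}\|\le\varepsilon$ for all $j$. Then*

$$\|h_j-g\|\le\frac1{\sqrt{1-\beta}}\left[\Big(1-\frac\alpha M\Big)^{j/2}\operatorname{diam}X+\frac{4\sqrt n\,M}{\alpha}\,\varepsilon\right]. \tag{5}$$

For $n=1$, condition (i) only asks that $F+\frac\alpha2y^2$ be concave. This gives the following.

***Corollary* 3.4.** *Let $X$ be a compact interval and $\Omega=X\times X\times Z$. Suppose that each $F(\cdot,\cdot,z)$ is $C^2$, that $F$ and its first two derivatives are bounded, and that $D^2F\le-\alpha I$ for some $\alpha>0$. Then, from every initial policy, the iterates of $\varphi$ converge uniformly and geometrically to the optimal policy.*

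Any $C^2$ map of the interval is the optimal policy of such a problem when $\beta$ is small (Boldrin and Montrucchio (1986)). The corollary therefore allows arbitrarily complicated optimal dynamics.

***Remark* 3.1.** *Applying (5) to a constant sequence gives a stopping rule:*

$$\|h-g\|\le\frac{4\sqrt n\,M}{\alpha\sqrt{1-\beta}}\,\|h-\varphi_h\|.$$

*Santos (2000) gives bounds of this kind in terms of Euler residuals.*

***Remark* 3.2.** *Assumption **C** has no constraints linking $k$ and $y$. A problem with such constraints is covered if its return extends to a function satisfying **C** and its optimal policy satisfies the Euler equation. That policy is then the fixed point in Theorem 3.3.*

### 3.2. Local contraction and convergence of the derivatives

Convergence of the derivatives cannot be global. Take $F=cky-(k^2+y^2)/2$ on $[-1,1]^2$, with $0<c<1$, and a smooth $h_0$ with $h_0(0)=0$. The slopes of the iterates at $0$ satisfy $m_{j+1}=c(1+\beta m_j^2)/(1+\beta)$, and they diverge if $m_0$ is large.

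For the local result, $X$ and $\Omega$ are again as general as in section 2.1. Like Maldonado and Moreira, we take the optimal policy to be smooth and strongly interior.

**Assumption R.** *The optimal policy $g$ satisfies the Euler equation. The following hold for some $r>0$, with bounds and moduli of continuity independent of $z$:*

*(i) the ball of radius $r$ about each $g(k,z)$ lies in $X$;*

*(ii) the points of $X\times X$ within $r$ of the graph of $g(\cdot,z)$ lie in $\Omega_z$, and on that set $F(\cdot,\cdot,z)$ has bounded, uniformly continuous first and second derivatives;*

*(iii) $Dg$ exists and is bounded and uniformly continuous in $k$, and $A^{-1}$ exists and is bounded.*

**Assumption L.** *One of the following holds:*

*(a) $n=1$, each $\Omega_z$ is convex, each $F(\cdot,\cdot,z)$ is concave, and $D^2F\le-c_0I$ on the graph of $g$ for some $c_0>0$;*

*(b) $\|Dg\|\le1$ and $\sup_s\big(\|A^{-1}F_{21}\|+\beta E_z\|A^{-1}F'_{12}\|\big)<1$.*

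The dominance inequality in (b) follows from the first inequality in (2).

A *weight* is a measurable function $\mu>0$ on $X\times Z$ such that $\mu$ and $1/\mu$ are bounded. It defines the norm $\|f\|_\mu=\|f/\mu\|$, which is equivalent to the supremum norm. In the next theorem, $\varphi_h(s)$ is the solution of (1) near $g(s)$.

***Theorem* 3.5.** *Assume **R** and **L**. There are weights $\mu,\nu$ and constants $\eta\in(0,1)$, $\delta>0$, $\delta_1>0$ such that:*

*(i) for every policy $h$ with $\|h-g\|_\mu\le\delta$, the policy $\varphi_h$ is defined and $\|\varphi_h-g\|_\mu\le\eta\|h-g\|_\mu$;*

*(ii) $\varphi$ maps the set of policies*

$$\mathcal B=\{h:\ h\text{ is }C^1\text{ in }k,\ \|h-g\|_\mu\le\delta,\ \|Dh-Dg\|_\nu\le\delta_1\}$$

*into itself, and is an $\eta$-contraction of $\mathcal B$ for $\|\cdot\|_\mu$;*

*(iii) if $h_0\in\mathcal B$ and $h_{j+1}=\varphi_{h_j}$, then $Dh_j\to Dg$ uniformly. The convergence is geometric if the moduli of continuity in **R** are Hölder.*

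Two ideas in the proof are borrowed. The use of the curvature of the value function to control $Dg$ goes back to Santos (1991). The argument for (iii) is the fiber contraction argument of Hirsch and Pugh (1970).

## 4. SOME EXAMPLES

### 4.1. The stochastic growth model

Let $F(k,y,z)=U(f(k,z)-y)$, with $X$ a compact interval. Suppose that $f$ is $C^2$ in $k$, that $f,f_k,f_{kk}$ are bounded, and that $\sup f_{kk}<0$. Suppose also that $U$ is $C^2$, with $U'>0>U''$, on a compact interval containing all values of $f(k,z)-y$. The Hessian of $F$ is the quadratic form

$$(\xi,\zeta)\mapsto U''(f_k\xi-\zeta)^2+U'f_{kk}\,\xi^2,$$

which is uniformly negative definite. Corollary 3.4 therefore applies, for every $\beta$ and every $Q$.

Logarithmic and isoelastic utilities are defined only for positive consumption. Suppose that the optimal policy maps $X$ into itself, satisfies the Euler equation, and keeps consumption above some $\underline c>0$. Replace $U$ below $\underline c$ by its second-order Taylor polynomial at $\underline c$. By Remark 3.2, the resulting iteration converges from every guess to the optimal policy of the original model.

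### 4.2. The order of the rate

Let $X=[-1,1]$, let the shock alternate between $0$ and $1$, and for $c>0$ put

$$F(k,y,0)=-\tfrac\alpha2y^2,\qquad F(k,y,1)=-\tfrac\alpha2y^2-\tfrac c2(y-k)^2.$$

Assumption **C** holds with $M=\alpha+c$. The optimal policy is $g(k,0)=0$, $g(k,1)=ck/M$. Starting from $h_0(k,0)=1$ and $h_0(k,1)=g(k,1)$, equation (1) gives $h_j(k,0)=\rho^j$, where

$$\rho=\frac{\beta c}{\alpha+\beta c}\cdot\frac cM\ \ge\ 1-\Big(1+\frac1\beta\Big)\frac\alpha M.$$

By (5), each further digit of accuracy costs $O(M/\alpha)$ steps. The example shows that, for fixed $\beta$, this order cannot be improved.

### 4.3. Instability with two state variables

Let $X=[-1,1]^2$ and $\beta=9/10$, and let the shock alternate, so that $z'=1-z$. Put

$$\Lambda_0=\tfrac12I,\quad \Lambda_1=\begin{pmatrix}0&1/2\\0&0\end{pmatrix},\quad B_0=\begin{pmatrix}256000&0\\0&128\end{pmatrix},\quad B_1=\begin{pmatrix}5120&144\\144&5\end{pmatrix},$$

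$$F(k,y,z)=-\tfrac12(y-\Lambda_zk)^\top B_z(y-\Lambda_zk)-\tfrac\gamma2\big(|k|^2-\beta|y|^2\big).$$

Both matrices $B_z$ are positive definite, and $|y|^2\le2|y-\Lambda_zk|^2+|k|^2/2$. Hence $F$ is strongly concave for small $\gamma>0$. With $w=h(h(k,z),z')$, equation (1) reads

$$B_z(y-\Lambda_zk)=\beta\Lambda_{z'}^\top B_{z'}(w-\Lambda_{z'}y).$$

The interior policy $g(k,z)=\Lambda_zk$ satisfies the Euler equation, so it is optimal.

Let $v(0)=(0,10)$ and $v(1)=(-1,80)$. Then

$$\tfrac98B_zv(z)=\beta\Lambda_{z'}^\top B_{z'}\big(v(z')-\tfrac18\Lambda_{z'}v(z)\big).$$

Indeed, both sides equal $(0,1440)$ for $z=0$ and $(7200,288)$ for $z=1$. It follows that

$$\varphi_{g+tv}=g+\tfrac98\,tv\qquad\text{whenever }\tfrac98|t|\le\tfrac1{160}.$$

The guess $h_0=g+(8/9)^jv/160$ thus gives $\|h_j-g\|\ge1/2$. So $g$ is unstable, and $\varphi$ is not a contraction near $g$ in any norm. Damping does not help: the map $h\mapsto(1-a)h+a\varphi_h$, with $0<a\le1$, multiplies $t$ by $1+a/8$.

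In particular, $\mathcal K$ cannot be replaced in **C** by the class of all smooth concave functions, and $n=1$ cannot be dropped from **L**(a).

### 4.4. The example with chaotic stationary solution

Let $g(x)=4x(1-x)$ on $[0,1]$. After multiplication by $4$, the equation in section 4.2 of Maldonado and Moreira (2006) becomes

$$g(x)-y+4\beta(1-2y)\big(w-g(y)\big)=0,\qquad w=h(h(x)), \tag{6}$$

where $\beta$ is their $\delta$. They computed with $\beta=0.1$. We treat this equation directly, without appeal to section 3.

***Proposition* 4.1.** *Let $0<\beta<1/8$. For every map $h:[0,1]\to[0,1]$, equation (6) has a unique solution $y=\varphi_h(x)$ in $[0,1]$, and*

$$\|\varphi_h-g\|\le\frac{20\beta}{1+16\beta}\,\|h-g\|.$$

*If moreover $\beta>1/16$ and $h_0\equiv0$, the iterates satisfy $Dh_j(0)\to1/(4\beta)<4=Dg(0)$.*

For $\beta=0.1$, every step multiplies the error by at most $10/13$. From $h_0\equiv0$, however, the slope at the origin tends to $2.5$ rather than $4$.

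## 5. CONCLUSIONS

For smooth, strongly concave problems on an interval, the method of Maldonado and Moreira converges from every guess, at a rate computable from the primitives. Nothing has to be verified on the solution afterwards. With several state variables some further structure is necessary. Membership in $\mathcal K$ gives global convergence, and diagonal dominance gives local convergence near a smooth interior policy of slope at most one.

The global theorem does not cover binding constraints that link consecutive states. It also concerns uniform convergence only, since the derivatives converge only locally in general.

## Bibliography

Bertsekas, D. P. & El Baz, D. (1987). Distributed asynchronous relaxation methods for convex network flow problems. *SIAM Journal on Control and Optimization*, 25(1):74–91.

Bertsekas, D. P. & Tsitsiklis, J. N. (1989). *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall.

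Boldrin, M. & Montrucchio, L. (1986). On the indeterminacy of capital accumulation paths. *Journal of Economic Theory*, 40(1):26–39.

Coleman, W. J. (1991). Equilibrium in a production economy with an income tax. *Econometrica*, 59(4):1091–1104.

Hirsch, M. W. & Pugh, C. C. (1970). Stable manifolds and hyperbolic sets. *Proceedings of Symposia in Pure Mathematics*, 14:133–163.

Maldonado, W. & Moreira, H. (2003). A contractive method for computing the stationary solution of the Euler equation. *Economics Bulletin*, 3(1):1–14.

Maldonado, W. & Moreira, H. (2006). Solving Euler equations: classical methods and the $C^1$ contraction mapping method revisited. *Revista Brasileira de Economia*, 60.

Moallemi, C. C. & Van Roy, B. (2007). Convergence of the min-sum algorithm for convex optimization. arXiv:0705.4253.

Rendahl, P. (2015). Inequality constraints and Euler equation-based solution methods. *Economic Journal*, 125:1110–1135.

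Santos, M. S. (1991). Smoothness of the policy function in discrete time economic models. *Econometrica*, 59(5):1365–1382.

Santos, M. S. (2000). Accuracy of numerical solutions using the Euler equation residuals. *Econometrica*, 68(6):1377–1402.

## APPENDIX

Throughout we write $G=-F$.

**Proof of Lemma 3.1.** Let $H$ be the negative of (3). It is $\alpha$-strongly convex, so it has a unique minimizer $y$ on $X$, characterized by

$$\nabla H(y)\cdot(x-y)\ge0\quad\text{for all }x\in X. \tag{7}$$

This gives the statements about (1). Let $\operatorname{proj}_X$ be the projection on $X$. The map $y\mapsto\operatorname{proj}_X(y-\alpha M^{-2}\nabla H(y))$ is a contraction whose fixed point is the minimizer. Its iterates from a constant are measurable in $(k,z)$, so $\varphi_h$ is measurable.

Suppose that $\varphi_g=g$. Let $(x_t^*)$ be the plan generated by $g$, and let $(x_t)$ be any plan with the same initial state. By convexity of $G-\frac\alpha2|y|^2$, the value of $(x_t^*)$ exceeds that of $(x_t)$ by at least

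$$\sum_{t\ge1}\beta^{t-1}E\Big[\big(G_2(x^*_{t-1},x_t^*,z_{t-1})+\beta G_1(x_t^*,x^*_{t+1},z_t)\big)\cdot(x_t-x_t^*)+\tfrac\alpha2|x_t-x_t^*|^2\Big].$$

Given $z^{t-1}$, the inner product has nonnegative conditional expectation by (7). So $(x_t^*)$ is optimal, and every optimal plan equals it almost surely. ■

**Proof of Lemma 3.2.** Inequality (4) is additive in $H$ and is unchanged when the sign of a coordinate is reversed. There are thus two cases.

*Case 1: $H$ is convex and submodular.* Here $\partial_iH$ is nonincreasing in every coordinate other than the $i$-th. Hence $\partial_iH(P_i^+)\ge\partial_iH(u)$ and $\partial_iH(P_i^-)\le\partial_iH(l)$. The sum in (4) is at least $(u-l)\cdot(\nabla H(u)-\nabla H(l))\ge0$.

*Case 2: $H$ is convex and depends on at most two coordinates.* Project all points on those coordinates. If the resulting rectangle is degenerate, (4) is convexity in one variable. Otherwise rescale it to $[0,1]^2$, which leaves the sum unchanged. Name the four points

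$$\mathsf E=(1,e),\quad \mathsf W=(0,w),\quad \mathsf N=(p,1),\quad \mathsf S=(q,0).$$

We must show that

$$\partial_1H(\mathsf E)-\partial_1H(\mathsf W)+\partial_2H(\mathsf N)-\partial_2H(\mathsf S)\ge0. \tag{8}$$

By continuity we may take $e,w,p,q\in(0,1)$. The points are then the vertices of a convex quadrilateral with diagonals $\mathsf{EW}$ and $\mathsf{NS}$.

Interpolate $H$ linearly between the endpoints of each diagonal, and compare the two values where the diagonals cross. Exchanging the coordinates if necessary, assume that the value on $\mathsf{NS}$ is not the larger one. Subtracting an affine function from $H$ affects neither this comparison nor (8). So we may assume that $H(\mathsf N)=H(\mathsf S)=H(\mathsf W)=0$, and then $H(\mathsf E)\ge0$.

Let $\psi(x)=x_1-q-(p-q)x_2$. It vanishes at $\mathsf N$ and $\mathsf S$, and $\psi(\mathsf W)<0<\psi(\mathsf E)$. Put $c=H(\mathsf E)/\psi(\mathsf E)\ge0$. Convexity on the triangles $\mathsf{NSW}$ and $\mathsf{NSE}$ gives

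$$H\le c\max\{\psi,0\}$$

on the quadrilateral, with equality at its four vertices.

The horizontal lines through $\mathsf E$ and $\mathsf W$ meet the segment $\mathsf{NS}$, and the vertical lines through $\mathsf N$ and $\mathsf S$ meet the segment $\mathsf{EW}$. So at each vertex the inward normal of the square points into the quadrilateral. Comparing one-sided derivatives along these normals gives

$$\partial_1H(\mathsf E)\ge c,\qquad \partial_1H(\mathsf W)\le0,$$

$$\partial_2H(\mathsf N)\ge-c\max\{p-q,0\},\qquad \partial_2H(\mathsf S)\le c\max\{q-p,0\}.$$

The left side of (8) is therefore at least $c(1-|p-q|)\ge0$. ■

**Proof of Theorem 3.3.** Fix $\varepsilon\ge0$ and an initial condition $(k,z_0)$. Let $Y(x,z,w)$ denote the minimizer on $X$ of

$$H(y)=G(x,y,z)+\beta E_zG(y,w(z'),z').$$

*Step 1: tubes.* A *tube* $K$ consists of $K_0=\{k\}$ and nonempty boxes $K_t=[l_t,u_t]\subset X$, $t\ge1$, whose endpoints are measurable functions of $z^{t-1}$. Put $d_t=u_t-l_t$, with $d_0=0$, and define the norm

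$$N(d)=\Big(\sum_{t\ge1}\beta^{t-1}E|d_t|^2\Big)^{1/2}.$$

Given $t\ge1$ and $z^{t-1}$, call a pair $(x,w)$ *admissible* if $x\in K_{t-1}$, $w$ is measurable, and $w(z')\in K_{t+1}(z^{t-1},z')$ for all $z'$. Such pairs exist; for instance, take $w=l_{t+1}(z^{t-1},\cdot)$. We use two properties, each required for all $t\ge1$ and all histories.

- The tube is *invariant* if $K_t$ contains every point of $X$ within $\varepsilon$ of $Y(x,z_{t-1},w)$, for every admissible $(x,w)$.
- A policy $h$ *follows* the tube if $h(K_{t-1},z_{t-1})\subset K_t$.

*Step 2: an inequality for every tube.* Given $z^t$, consider $G(\cdot,\cdot,z_t)$ on the box $K_t\times K_{t+1}$. Let $a^+_{t,i}$ be the minimum of the $i$-th component of $G_1$ on the face where the first argument has $i$-th coordinate $u_{t,i}$. Let $a^-_{t,i}$ be its maximum on the opposite face. Define $b^\pm_{t,i}$ in the same way from $G_2$ and the second argument. These extrema are bounded. They are measurable in $z^t$, because they can be computed over rational convex combinations of the vertices.

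Apply Lemma 3.2 to $G-\frac\alpha2|y|^2$, at points where the extrema are attained. This gives

$$d_t\cdot(a_t^+-a_t^-)+d_{t+1}\cdot(b_t^+-b_t^-)\ge\alpha|d_{t+1}|^2. \tag{9}$$

For $t\ge1$ put

$$m_t^\pm=b_{t-1}^\pm+\beta\int a_t^\pm(z^{t-1},z')\,Q(z_{t-1},dz').$$

Multiply (9) by $\beta^t$, take expectations and sum over $t\ge0$. Since $d_0=0$ and $d_t$ depends only on $z^{t-1}$, we get

$$\sum_{t\ge1}\beta^{t-1}E\big[d_t\cdot(m_t^+-m_t^-)\big]\ge\alpha N(d)^2. \tag{10}$$

*Step 3: shrinking an invariant tube.* Let $K$ be invariant. Fix $t\ge1$ and $z^{t-1}$, and drop the index $t$ from $l,u,d,m^\pm$. Let $(x,w)$ be admissible, with objective $H$. By the definition of $m^\pm$, we have $\partial_iH\ge m_i^+$ on the upper $i$-th face of $K_t$ and $\partial_iH\le m_i^-$ on the lower one. Hence **C**(ii) gives

$$m_i^+-M(u_i-y_i)\le\partial_iH(y)\le m_i^-+M(y_i-l_i)\qquad\text{for all }y\in K_t. \tag{11}$$

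In particular $m_i^+-m_i^-\le Md_i$. Let $\pi_i$ be the projection of $\mathbb R$ on $[l_i,u_i]$, and set

$$\hat u_i=\pi_i(u_i-m_i^+/M),\qquad \hat l_i=\pi_i(l_i-m_i^-/M),\qquad \hat d=\hat u-\hat l.$$

Since $\pi_i$ is nondecreasing and $1$-Lipschitz,

$$0\le\hat d_i\le\min\big\{d_i,\ d_i-(m_i^+-m_i^-)/M\big\}.$$

Thus $|\hat d|^2\le d\cdot\hat d\le|d|^2-d\cdot(m^+-m^-)/M$, and (10) yields

$$N(\hat d)^2\le(1-\alpha/M)\,N(d)^2. \tag{12}$$

We claim that $y=Y(x,z_{t-1},w)$ lies in $[\hat l,\hat u]$. By invariance, $y\in K_t$. Suppose that $y_i>\hat u_i$. Then $y_i>l_i$, so $y_i$ can be decreased within $X$, and (7) gives $\partial_iH(y)\le0$. By (11), $y_i\le u_i-m_i^+/M$. Applying $\pi_i$ gives $y_i\le\hat u_i$, a contradiction. The bound $y_i\ge\hat l_i$ is symmetric.

Define a new tube by $K_0^+=\{k\}$ and

$$K_t^+=K_t\cap[\hat l_t-\varepsilon\mathbf 1,\ \hat u_t+\varepsilon\mathbf 1],$$

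where $\mathbf 1=(1,\dots,1)$. By the claim and the invariance of $K$, the box $K_t^+$ contains every point of $X$ within $\varepsilon$ of $Y(x,z_{t-1},w)$, for every pair admissible for $K$. This has two consequences.

- The tube $K^+$ is invariant, because pairs admissible for $K^+$ are admissible for $K$.
- If $h$ follows $K$ and the policy $\tilde h$ satisfies $\|\tilde h-\varphi_h\|\le\varepsilon$, then $\tilde h$ follows $K^+$. Indeed, for $x\in K_{t-1}$ the pair $\big(x,h(h(x,z_{t-1}),\cdot)\big)$ is admissible for $K$.

By (12), the widths $d^+$ of $K^+$ satisfy

$$N(d^+)\le\sqrt{1-\alpha/M}\;N(d)+2\varepsilon\sqrt{n/(1-\beta)}. \tag{13}$$

*Step 4: conclusion.* Let $K^0_t=X$ for $t\ge1$. This tube is invariant, every policy follows it, and $N(d^0)=\operatorname{diam}X/\sqrt{1-\beta}$. Put $K^{j+1}=(K^j)^+$.

By induction, $h_j$ follows $K^j$ for every sequence $(h_j)$ as in the theorem. In particular $h_j(k,z_0)\in K_1^j$. This box is not random, so its diameter is at most $N(d^j)$. By (13) and the inequality $1-\sqrt{1-\alpha/M}\ge\alpha/(2M)$, the number $N(d^j)$ is at most the right side of (5). That bound does not depend on $(k,z_0)$.

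First take $\varepsilon=0$, and let $(h_j)$ be a sequence of exact iterates. For $m\ge j$, the policy $h_m$ is the $j$-th iterate of $h_{m-j}$, so it follows $K^j$. Hence $(h_j)$ is uniformly Cauchy. Its limit $g$ is a policy, and it follows every $K^j$ because boxes are closed. Then $\varphi_g$ follows every $K^{j+1}$. So $g(k,z_0)$ and $\varphi_g(k,z_0)$ both lie in $K_1^{j+1}$ for all $j$, and they are equal. As $(k,z_0)$ was arbitrary, $\varphi_g=g$. By Lemma 3.1, $g$ is the optimal policy and the only fixed point.

Now let $\varepsilon\ge0$ be arbitrary. The constant sequence $g,g,\dots$ satisfies the hypothesis of the theorem. So $g(k,z_0)$ and $h_j(k,z_0)$ both lie in $K_1^j$, which proves (5). ■

**Proof of Theorem 3.5.** We use the conventions of section 2.2.2 and write $E$ for $E_z$. Put

$$\lambda=Dg(s),\qquad \ell=\|\lambda\|,\qquad b=b(s,z')=\beta\|A^{-1}G_{12}'\|.$$

Differentiating the Euler equation gives

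$$G_{21}+\big(A+\beta E[G_{12}'\lambda']\big)\lambda=0. \tag{14}$$

*Step 1: the weights.* We construct weights $\mu,\nu$ and a constant $\theta<1$ such that, at every $s$,

$$E[b(\ell'\mu+\mu')]\le\theta\mu,\qquad E[b(\ell'\nu+\ell\nu')]\le\theta\nu. \tag{15}$$

Assume first **L**(b). Let $\theta$ be the supremum that appears there, and put $a=\|A^{-1}G_{21}\|$. By (14), $\ell\le a+\ell E[b\ell']\le\theta$. Thus $\mu=\nu=1-\ell$ is a weight, and

$$E[b(\ell'\mu+\mu')]=Eb-\ell E[b\ell']\le Eb+a-\ell\le\theta-\ell\le\theta\mu.$$

The second inequality in (15) follows because $\ell\le1$.

Assume now **L**(a). Let $p(s)=G_1(k,g(s),z)$ and

$$\Delta(k,\tilde k,z)=\big(p(k,z)-p(\tilde k,z)\big)(k-\tilde k).$$

Monotonicity of $\nabla G$ and the Euler equation give

$$\Delta(k,\tilde k,z)\ge\beta E\,\Delta\big(g(k,z),g(\tilde k,z),z'\big).$$

So $\inf\Delta\ge\beta\inf\Delta$. Since $\Delta$ is bounded, $\Delta\ge0$. Hence $W:=Dp=G_{11}+G_{12}\lambda\ge0$.

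Put $P=\beta EW'\ge0$ and $\hat A=G_{22}+P\ge c_0$. Then $\hat A=A+\beta E[G'_{12}\lambda']$, and (14) says that $G_{12}=-\hat A\lambda$. Therefore

$$W=G_{11}+2G_{12}\lambda+G_{22}\lambda^2+P\lambda^2\ge c_0(1+\ell^2)+P\ell^2. \tag{16}$$

Also $W=G_{11}-\hat A\lambda^2\le c_1:=\sup_sG_{11}$. It follows that $\beta c_0\le P\le c_1$. Moreover $A-\hat A=\beta E[\hat A'\ell'^2]\ge0$, so

$$b=\beta\hat A'\ell'/A,\qquad E[b\ell']=1-\hat A/A. \tag{17}$$

Let $\tau=c_0/c_1$, and define the weights

$$\mu=\sqrt P/\hat A,\qquad \nu=(\ell+\tau)P/\hat A.$$

By (16) and Jensen's inequality,

$$E[b\mu']=\frac\beta AE\big[\ell'\sqrt{P'}\big]\le\frac\beta A\sqrt{EW'}=\sqrt\beta\,\frac{\hat A}A\,\mu.$$

By (16) again,

$$\ell(\ell+\tau)P\le W-c_0(1+\ell^2)+c_0\ell\le W-c_0/2\le(1-\tau/2)W.$$

Consequently

$$\ell E[b\nu']=\frac{\beta\ell}AE\big[\ell'(\ell'+\tau)P'\big]\le\Big(1-\frac\tau2\Big)\frac{\ell P}A\le\Big(1-\frac\tau2\Big)\frac{\hat A}A\,\nu.$$

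Together with (17), these bounds give (15) with

$$\theta=1-\min\{1-\sqrt\beta,\ \tau/2\}\,\inf_s(\hat A/A)<1.$$

In both cases, **R** shows that $\mu$ and $\nu$ are uniformly continuous in $k$, uniformly in $z$. From now on, $C$ denotes constants and $\omega$ denotes nondecreasing functions with $\omega(0+)=0$. They may change from line to line, but they do not depend on $s$ or on the policies. If the moduli in **R** are Hölder, every $\omega$ can be taken to be a multiple of a positive power.

*Step 2: solving (1).* Let $w_s(z')=g(s')$ and

$$\Phi(y,w)=G_2(k,y,z)+\beta EG_1(y,w(z'),z').$$

Then $\Phi(g(s),w_s)=0$. If $(y,w)$ and $(\tilde y,\tilde w)$ lie within a small distance $t$ of $(g(s),w_s)$, the mean value formula gives

$$\Big|A^{-1}\big(\Phi(y,w)-\Phi(\tilde y,\tilde w)\big)-(y-\tilde y)-\beta A^{-1}E[G'_{12}(w-\tilde w)]\Big|\le\omega(t)\big(|y-\tilde y|+\|w-\tilde w\|\big).$$

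So, when $\|w-w_s\|$ is small enough, $y\mapsto y-A^{-1}\Phi(y,w)$ is a $\frac12$-contraction of a ball of fixed radius about $g(s)$. Its fixed point $Y(s,w)$ satisfies $|Y(s,w)-g(s)|\le C\|w-w_s\|$. For $w,\tilde w$ within $t$ of $w_s$, the same estimate then gives

$$|Y(s,w)-Y(s,\tilde w)|\le E\big[b|w-\tilde w|\big]+\omega(t)\|w-\tilde w\|. \tag{18}$$

If $\|h-g\|_\mu\le\delta$, then $w=h(h(s),\cdot)$ lies within $C\delta$ of $w_s$, because $g$ is Lipschitz in $k$. For small $\delta$ we can therefore put $\varphi_h(s)=Y(s,w)$. This function is a limit of measurable iterates, and it takes values in $X$ by **R**(i).

*Step 3: the values.* Let $\|h-g\|_\mu\le\delta$ and $\tilde h\in\mathcal B$, with $\delta_1\le1$. Put $e=\|h-\tilde h\|_\mu$. On the segment from $h(s)$ to $\tilde h(s)$ we have $\|D\tilde h(\cdot,z')\|\le\ell'+\omega(\delta)+C\delta_1$. Adding and subtracting $\tilde h(h(s),z')$, we obtain

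$$\big|h(h(s),z')-\tilde h(\tilde h(s),z')\big|\le e\big(\mu'+\ell'\mu+\omega(\delta)+C\delta_1\big).$$

By (18) and (15),

$$\|\varphi_h-\varphi_{\tilde h}\|_\mu\le\big(\theta+\omega(\delta)+C\delta_1\big)\|h-\tilde h\|_\mu. \tag{19}$$

*Step 4: the derivatives.* Let $h\in\mathcal B$, and put $e_0=\|h-g\|_\mu$ and $e_1=\|Dh-Dg\|_\nu$. By the implicit function theorem, $\varphi_h$ is $C^1$ in $k$. Differentiate (1), and replace the second derivatives of $G$ by their values on the graph of $g$. This gives

$$\Big\|D\varphi_h(s)+A^{-1}\Big(G_{21}+\beta E\big[G_{12}'Dh(h(s),z')\big]Dh(s)\Big)\Big\|\le\omega(e_0).$$

We have $\|Dh(s)-\lambda\|\le e_1\nu$ and $\|Dh(h(s),z')-\lambda'\|\le e_1\nu'+\omega(e_0)$. Hence

$$\big\|Dh(h(s),z')Dh(s)-\lambda'\lambda\big\|\le e_1(\ell'\nu+\ell\nu')+Ce_1^2+\omega(e_0).$$

By (14) and (15),

$$\|D\varphi_h-Dg\|_\nu\le(\theta+C\delta_1)e_1+\omega(e_0). \tag{20}$$

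*Step 5: conclusion.* Fix $\eta\in(\theta,1)$, and take $C$ and $\omega$ that serve in both (19) and (20). Choose $\delta_1\in(0,1]$ with $\theta+C\delta_1<\eta$. Then choose $\delta>0$, small enough for Step 2, such that

$$\omega(\delta)\le\min\{\eta-\theta-C\delta_1,\ (1-\eta)\delta_1\}.$$

Inequality (19) with $\tilde h=g$ gives (i). Inequalities (19) and (20) together give (ii). Along the iterates,

$$\|Dh_{j+1}-Dg\|_\nu\le\eta\|Dh_j-Dg\|_\nu+\omega(\eta^j\delta).$$

So $\|Dh_j-Dg\|_\nu\to0$, and the convergence is geometric when $\omega$ is a multiple of a power. This proves (iii). ■

**Proof of Proposition 4.1.** The left side of (6) is nonnegative at $y=0$ and nonpositive at $y=1$. Its derivative in $y$ is

$$-1-8\beta(w-g(y))-16\beta(1-2y)^2\le-1+8\beta<0.$$

So the solution $y$ exists and is unique.

Put $y_0=h(x)$, $\sigma=1-2y$, $\sigma_0=1-2y_0$ and $\kappa=8\beta\sigma(\sigma+\sigma_0)$. Since $g(y_0)-g(y)=2(\sigma+\sigma_0)(y_0-y)$, equation (6) becomes

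$$(1+\kappa)\big(y-g(x)\big)=\kappa\big(h(x)-g(x)\big)+4\beta\sigma\big(h(y_0)-g(y_0)\big).$$

Because $|\sigma|,|\sigma_0|\le1$, we have $-2\beta\le-8\beta|\sigma|(1-|\sigma|)\le\kappa\le16\beta$. Therefore

$$|y-g(x)|\le\frac{|\kappa|+4\beta|\sigma|}{1+\kappa}\,\|h-g\|.$$

If $\kappa\ge0$, the factor is at most $(\kappa+4\beta)/(1+\kappa)\le20\beta/(1+16\beta)$. If $\kappa<0$, it is at most

$$\frac{\beta(12|\sigma|-8\sigma^2)}{1-2\beta}\le\frac{9\beta/2}{1-2\beta}\le6\beta\le\frac{20\beta}{1+16\beta}.$$

Finally, let $h_0\equiv0$. Every iterate is smooth and vanishes at $0$. Differentiating (6) at $x=0$ shows that the slopes $m_j=Dh_j(0)$ satisfy

$$m_{j+1}=\frac{4+4\beta m_j^2}{1+16\beta},\qquad m_0=0.$$

This map is increasing on $[0,\infty)$, and its fixed points are $4$ and $1/(4\beta)$. So $m_j$ increases to the smaller of the two, which is $1/(4\beta)$ when $\beta>1/16$. ■
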